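\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}

\title{The Price of Information Asymmetry in Cooperative Multi-Player Bandits without a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cooperative bandit model of Chang, Jafarnia-Jahromi and Jain, $M$ players jointly select an arm and cannot communicate. They may be denied each other's actions, a common reward, or both. We determine what these asymmetries cost when the mean rewards can change and a player can miss rounds without noticing. Suppose there are $S$ such disturbances in $T$ rounds. If the players share any one of their rewards, their actions or a clock, the minimax regret is $\tT(\sqrt{ST})$, as for a single learner. If they share none of the three, it is
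\[
\tT\Big(S^{\frac{M+1}{3M+1}}\,T^{\frac{2M}{3M+1}}\Big).
\]
For two players, six stationary pieces already force regret of order $T^{4/7}$, and the exponent rises to $2/3$ as the team grows. Thus each asymmetry is essentially free on its own, while the two together have a polynomial cost. The lower bound covers all algorithms, including those that signal through the rewards or use shared randomness. The matching algorithm uses only private randomness.
\end{abstract}

\section{Introduction}\label{sec:intro}

Chang, Jafarnia-Jahromi and Jain \cite{CJJ} introduced a multi-armed bandit model for teams. Each player controls one coordinate of a joint arm, the mean reward depends on all coordinates, and there is no communication once play begins. They distinguished three information structures. In Problem A the reward is common and the actions are hidden. In Problem B$'$ the actions are visible and each player receives an independent copy of the reward. In Problem B the actions are hidden and the rewards are independent. They regarded these problems as increasingly difficult, and their guarantee for Problem B is weaker than the one for Problem A. They did not show that this gap is necessary.

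Their algorithms rest on a schedule agreed in advance, which lets a player infer what the others are doing from the round number. The round number is thus a third piece of common information, besides rewards and actions. It is easily lost: a device that is suspended for a while resumes its schedule at the wrong place. The loss matters most when rewards change over time, because the team must then keep exploring together.

In this paper we find the minimax regret of all three problems when both kinds of disturbance occur. Problems A and B$'$ have the single-learner rate $\sqrt{ST}$, and so does Problem B if the players are given a clock. Without one, Problem B has a polynomially larger rate whose exponent depends on the number of players.

The exponent has a simple explanation. Suppose that leaving the best joint arm costs $D$, and that the team can afford regret $\eps$ per round. Each player can then deviate in a fraction $\eps/D$ of the rounds. It takes about $D^{-2}$ deviations, and so $1/(\eps D)$ rounds, to verify from noisy rewards that the players are still in step. If they are out of step, they all deviate together only once in $(D/\eps)^M$ rounds. A new best arm that needs every player to deviate stays hidden for the smaller of these two times. For the worst $D$, both equal $\eps^{-2M/(M+1)}$. Most of our work goes into showing that a team can recover at this cost from \emph{every} disturbance, for every table of means.

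\paragraph*{Related Work.}
For Problem B$'$, Chang and Lu \cite{CL} obtained logarithmic and $O(\sqrt{T\log T})$ regret by using visible deviations as signals. The model has since been studied with metric action spaces \cite{CK}, heavy tails \cite{Feng}, Bernoulli rewards \cite{NPC} and episodic MDPs \cite{XBC}. The algorithms for Problem B in \cite{CJJ,CK,NPC} alternate exploration and commitment on a fixed schedule. To our knowledge, this line of work assumes a stationary model and players in lockstep, and contains no separation between the minimax exponents of the three problems.

In the collision model, Boursier and Perchet \cite{BP} showed that synchronized players can communicate through collisions, and they also studied players who enter at different times. Signaling through noisy rewards appears in \cite{HCT,PBJ}, and \cite{ZMCY} uses coding to synchronize two players in an initial phase. Gan \cite{Gan} exploits the fact that an adversary who jams such a channel also limits the regret it can cause, and we use the same principle. Lower bounds on the cost of decentralization are proved in \cite{BB,LS}, in models where signaling is impossible. In our model it is possible.

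For one learner, $\sqrt{ST}$ is the classical rate under $S$ changes \cite{GM,AGO}. Our lower bound follows \cite{GM} in planting a change in a poorly explored interval, and our probes at several accuracies follow \cite{AGO}. We also borrow from communications and distributed computing: sequences that work under unknown time shifts \cite{MM,CSW}, meeting through random wake-ups and the shift argument that limits it \cite{MB,BKO}, graded thresholds \cite{FM}, and the goal of recovery from an arbitrary state \cite{Dij}. Here the channel is the unknown reward table itself. It changes over time, it may give some players no voice, and using it incurs regret.

\section{Preliminaries and Problem Statements}\label{sec:prelim}

\subsection{Multi-player MAB model with Changes and Stalls}

There are $M\ge2$ players and $T\ge 3$ rounds. Player $i$ has $K_i\ge2$ arms. The set of joint arms is $\mathcal A=[K_1]\times\dots\times[K_M]$, and $K=|\mathcal A|$. An \emph{environment} is fixed before play and is unknown to the players. For each round $t$ it specifies a table of means $\mu_t\in[0,1]^{\mathcal A}$ and a set $\mathcal I_t\subseteq[M]$ of players who are \emph{awake}.

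An awake player chooses an arm. Any other player is \emph{stalled}: it keeps its previous arm (initially arm $1$), observes nothing, and does not know that the round took place. The \emph{counter} $c_i(t)\in\{0,\dots,T-1\}$ is the number of rounds before $t$ in which player $i$ was awake. If the joint arm is $a(t)$, each awake player observes
\[
X^i_t=\mu_t(a(t))+\eta^i_t ,
\]
where the noise is standard Gaussian and independent across rounds. The players may agree on a strategy in advance. Each then acts on its own sequence of observations and its random bits.

\paragraph*{Problem A: unobserved actions, common rewards.} Here $\eta^1_t=\dots=\eta^M_t$, and a player does not see the arms of the others.

\paragraph*{Problem B$'$: observed actions, independent rewards.} The noise is independent across players, and awake players see $a(t)$ after the round.

\paragraph*{Problem B: unobserved actions, independent rewards.} The noise is independent across players, and a player does not see the arms of the others. In \emph{Problem B with a clock}, awake players are also told $t$.

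\medskip
A \emph{piece} is a maximal interval of rounds on which $(\mu_t,\mathcal I_t)$ is constant. The expected regret is
\begin{equation}\label{eq:regret}
R_T=\mathbb E\sum_{t:\ \mathcal I_t=[M]}\Big(\max_{a}\mu_t(a)-\mu_t(a(t))\Big).
\end{equation}
Rounds with a stalled player are not charged, since the team does not control the joint arm in them. Charging them would add at most their number. Let $R^*(S,T)$ be the infimum, over algorithms, of the largest $R_T$ among environments with at most $S$ pieces. A single piece with everyone awake is the IID setting of \cite{CJJ}, with Gaussian noise. Throughout, constants may depend on $K_1,\dots,K_M$ and $M$. The symbols $\tO$ and $\tT$ also hide a fixed power of $\log T$.

\paragraph*{Our Contributions.} For all $M+4\le S\le T$ we prove
\[
R^*(S,T)=
\begin{cases}
\tT\big(\sqrt{ST}\big)&\text{in Problem A, Problem B$'$, and Problem B with a clock,}\\[3pt]
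\tT\big(S^{\frac{M+1}{3M+1}}T^{\frac{2M}{3M+1}}\big)&\text{in Problem B.}
\end{cases}
\]
We make no assumption on gaps, on uniqueness of the best arm, or on the influence of any player on the reward. We also show that short stalls can cause regret polynomially larger than both $\sqrt{ST}$ and the number of missed rounds.

\section{Learning without a Common Clock: Algorithms and Main Results}\label{sec:algos}

\subsection{Problem B: The \texttt{mSYNC} Algorithm}\label{sec:msync}

Each player spends a small part of its time broadcasting its counter and a short message through its choice of arms. All players listen at all times. They elect a leader whose broadcasts are easy to hear, and follow its plan according to its counter. The longer a player hears nothing, the more often it broadcasts.

The algorithm has a parameter $\eps\in[1/T,1]$, which we round up to a power of two. Let $\lambda=\lceil\log_2T\rceil$. Each player keeps a \emph{word} of $w=1+K(\lambda+1)$ bits. The first bit is a \emph{flag}, and the rest encode a \emph{plan}, defined below. Every bit string is read as some valid plan.

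\paragraph*{Broadcasting.}
A \emph{key} is a tuple $(j,v,b,r)$ consisting of a sender $j\in[M]$, a position $v\in[\lambda+w]$, a bit $b\in\{0,1\}$ and a copy number $r\in[M+1]$. Let $N_0$ be one plus twice the number of keys. Define the \emph{marks}
\[
s_u=2N_0u^2+u,\qquad 0\le u<N_0,
\]
and let $W$ be the least power of $4$ with $W\ge4N_0^3$. Give each key its own interval $[s_{2u-1},s_{2u})$, and call $s_{2u-1}$ its \emph{onset}.

Choose distinct primes $p_i\ge2K_i^2$ and put $Q=p_1\cdots p_M$. For each player fix a sequence of pairs $(\alpha_i(m),\beta_i(m))\in[K_i]^2$ with period $p_i$, in which every pair occurs at two consecutive values of $m$.

\emph{Block} $m$ of a player consists of its counter values $mW,\dots,mW+W-1$. At the start of each block, the player decides either to \emph{work}, which means holding one arm for the whole block, or to \emph{broadcast}. To broadcast, player $i$ forms a string from the $\lambda$ binary digits of $m$ followed by its current word. The key $(i,v,b,r)$ is \emph{in use} if the $v$th bit of this string is $b$. The player pulls $\beta_i(m)$ when its position in the block lies in the interval of a key in use, and pulls $\alpha_i(m)$ otherwise.

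\paragraph*{Listening.}
Fix a listener, and write $X[c]$ for the reward it saw at its counter value $c$. A \emph{window} $\omega=(j,x,m,n)$ consists of a sender $j$, who may be the listener, a guess $x$ for the sender's counter minus the listener's, and the $Qn$ blocks $m,\dots,m+Qn-1$ of the sender. We require that $|x|<T$, $m\ge0$, $n\ge1$ and $(m+Qn)W\le T$, and that the listener has observed all the rounds which these blocks occupy under the guess. The \emph{age} of $\omega$ is the number of rounds the listener has observed since $\omega$ began. Define the \emph{strength}
\begin{equation}\label{eq:strength}
Y(\omega,v,b)=\min_{r\in[M+1]}\ \max_{z\in\mathbb Z_Q}\ \Bigg|\frac1n\sum_{\substack{m\le m'<m+Qn\\ m'\equiv z\ (\mathrm{mod}\ Q)}}\Big(X[m'W+s-x]-X[m'W+s-x-1]\Big)\Bigg|,
\end{equation}
where $s$ is the onset of the key $(j,v,b,r)$. For $v\le\lambda$, define $Y(\omega,v,*)$ in the same way, with $b$ replaced in each term by the $v$th digit of $m'$. The \emph{clock strength} is $Y(\omega)=\min_{v\le\lambda}Y(\omega,v,*)$.

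Let $\theta=C_0\sqrt\lambda$ for a large constant $C_0$, and put
\[
\Gamma=16(M+1)QW(400\theta)^2,\qquad \Lambda=10\lambda\sqrt\Gamma .
\]
The \emph{score} of a strength $y$ measured on $\omega$ is
\begin{equation}\label{eq:score}
\min\Big\{y-\frac{3\theta}{\sqrt n},\ \frac{\Lambda}{\eps\cdot\mathrm{age}(\omega)}\Big\}.
\end{equation}
Each listener maintains the following quantities.
\begin{itemize}
\item $\hat g_j$ is the largest score of $Y(\omega)$ over windows with sender $j$, or $0$ if none is positive. We put $\hat g=\max\{\eps,\hat g_1,\dots,\hat g_M\}$.
\item For $v>\lambda$, $\hat f_{j,v,b}$ is defined in the same way as $\hat g_j$, using $Y(\omega,v,b)$.
\item A window is a \emph{detection} if $Y(\omega)>\theta/\sqrt n$. The offset $x_j$ is the guess of the latest-starting detection with sender $j$, or $0$ if there is none. Ties are broken arbitrarily.
\end{itemize}

\paragraph*{Plans.}
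Let $\Phi=\tO(1)$ be an integer, to be fixed in \eqref{eq:Phi}. We may assume $\eps\sqrt\Phi\le1$, since Theorem \ref{thm:upper} is trivial otherwise. Let $\bar k$ be the largest integer with $2^{\bar k}\eps\sqrt\Phi\le1$. For the \emph{levels} $k=0,\dots,\bar k$ put
\[
d_k=2^{-k},\qquad n_k=\Phi4^k,\qquad F_k=\Phi2^k/\eps .
\]
Cut the counter values, starting from $0$, into level-$k$ \emph{frames} of length $F_k$. In each frame, cut the positions $[Kn_k,2Kn_k)$ into $K$ \emph{slots} of length $n_k$, labeled $(k,a)$ for $a\in\mathcal A$. A counter value that lies in at least one slot is \emph{assigned} to the one of lowest level.

A plan consists of a default arm $a^\circ\in\mathcal A$ and a level $k_a$ for each $a\in\mathcal A$. It prescribes $a$ at counter values assigned to a slot $(k,a)$ with $k\le k_a$. Everywhere else it prescribes $a^\circ$.

To \emph{review} a level-$k$ frame of its own counter, a player averages its rewards over the values assigned to each slot $(k,a)$ of that frame. For each $a\ne a^\circ$ with $k_a\ge k$, let $\hat\gamma_a$ be the average for $(k,a^\circ)$ minus the average for $(k,a)$. If any of the following changes is available, the player makes exactly one of them.
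\begin{itemize}
\item[(P1)] If $\hat\gamma_a\le-d_k$, make $a$ the default arm.
\item[(P2)] If $\hat\gamma_a\ge4d_k$ and $k_a>k$, set $k_a=k$.
\item[(P3)] If $\hat\gamma_a\le2d_k$ and $k_a=k<\bar k$, set $k_a=k+1$.
\end{itemize}

\paragraph*{When to broadcast.}
A length $\ell\in\{W,4W,16W,\dots\}$ is \emph{open} if $\ell\le\Gamma/\hat g^2$. Put $P_\ell=\sqrt\ell/\eps$. Each player has its own independent uniform variables $\xi_{\ell,u}\in[0,1]$. It broadcasts in the block that starts at its counter value $c$ if some open $\ell$ satisfies one of two rules.
\begin{itemize}
\item[(R1)] \emph{Random rule:} $\xi_{\ell,\lfloor c/\ell\rfloor}\le\eps/\hat g$.
\item[(R2)] \emph{Scheduled rule:} $(c+x_{j,\ell})\bmod P_\ell<\ell$ for some $j$. Here $x_{j,\ell}$ is the value that $x_j$ had when the player's counter was last a multiple of $P_\ell$.
\end{itemize}

\begin{algorithm}[H]
\caption{\texttt{mSYNC}, as run by player $i$}
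\begin{algorithmic}[1]
\State \textbf{Input:} $K_1,\dots,K_M$, $T$, $\eps$. The initial word is arbitrary.
\For{$c=0,1,2,\dots$}
\State Recompute $\hat g$ and all $\hat g_j$, $\hat f_{j,v,b}$ and $x_j$.
\State Set the flag to $1$ if $\hat g_i\ge0.8\hat g$, and to $0$ if $\hat g_i\le0.5\hat g$. Otherwise leave it unchanged.
\State Review each frame that has just ended, provided the plan has not changed since $101\Lambda/(\eps\hat g)$ rounds before that frame began.
\If{$W$ divides $c$}
\If{some open length satisfies (R1) or (R2)}
\State Broadcast in this block.
\Else
\State Take as leader the least $j$ with $\hat f_{j,\lambda+1,1}\ge\hat g/4$, or $j=1$ if there is none.
\State Read each position $v>\lambda$ of the leader's string as the bit $b$ with the larger $\hat f_{j,v,b}$.
\State Work in this block, holding coordinate $i$ of the arm that the plan so read prescribes at $c+x_j$.
\EndIf
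\EndIf
\State Pull the arm determined by the current block and record $X[c]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The second term of \eqref{eq:score} makes old evidence fade. After $u$ rounds of silence, the threshold in (R1) is at least $\min\{1,\eps^2u/\Lambda\}$. This linear growth produces the exponent in the next theorem.
\end{remark}

\begin{theorem}\label{thm:upper}
In Problem B, for every $\eps\in[1/T,1]$ and every environment with at most $S$ pieces, \texttt{mSYNC} satisfies
\[
R_T=\tO\Big(\eps T+S\,\eps^{-\frac{2M}{M+1}}\Big).
\]
Taking $\eps=(S/T)^{\frac{M+1}{3M+1}}$ gives $R^*(S,T)=\tO\big(S^{\frac{M+1}{3M+1}}T^{\frac{2M}{3M+1}}\big)$.
\end{theorem}
We prove this in Section \ref{sec:upper}.

\begin{remark}
The first bound is linear in $S$, so it extends to random environments that are independent of the play. For example, let $(\mu_t,\mathcal I_t)$ be a Markov chain that leaves its state with probability at most $\rho\ge1/T$ per round. Then the regret per round can be made $\tO(\rho^{(M+1)/(3M+1)})$.
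\end{remark}

\subsection{Problem B: A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $M+4\le S\le T$ and let $\sigma\ge1$ be an integer. For every algorithm for Problem B, even one whose players share a random seed, there is an environment with at most $S$ pieces, in which every stall lasts fewer than $\sigma$ rounds, such that
\[
R_T\ \ge\ c_M\min\Big\{\sigma^{\frac{M-1}{4M}}\sqrt{ST},\ \ S^{\frac{M+1}{3M+1}}T^{\frac{2M}{3M+1}}\Big\}.
\]
The constant $c_M>0$ depends only on $M$.
\end{theorem}
We prove this in Section \ref{sec:lower}. With $\sigma=T$ it matches Theorem \ref{thm:upper}. It also shows that the loss is not explained by the missed rounds themselves. Two players who each miss fewer than $T^{1/4}$ rounds can be forced to regret of order $T^{17/32}$.

\subsection{Problems A and B$'$, and Problem B with a Clock}

Any common signal lets the team replace chance meetings by arranged ones. We drop (R1) and modify \texttt{mSYNC} as follows.
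\begin{itemize}
\item \emph{Problem A.} Call a round an $\ell$-\emph{tick} if the fractional part of its reward is less than $1/P_\ell$. Replace (R2) by the condition that the player saw an $\ell$-tick in its last $\ell$ rounds.
\item \emph{Problem B$'$.} Player $1$ also broadcasts in the first $Q$ of every $Q/\eps$ blocks. Each listener computes a second clock strength, using the observed values $\mathbf 1\{a_1(t)=1\}$ in place of rewards. It takes $x_1$ from the latest-starting window with sender $1$ on which this strength is positive.
\item \emph{Problem B with a clock.} Replace (R2) by $t\bmod P_\ell<\ell$, where $t$ is the first round of the block.
\end{itemize}

\begin{theorem}\label{thm:easy}
In each of these three settings, the modified algorithm satisfies $R_T=\tO(\eps T+S/\eps)$ on environments with at most $S$ pieces. Moreover, $R^*(S,T)=\tT(\sqrt{ST})$ for $1\le S\le T$.
\end{theorem}
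We prove this in Section \ref{sec:easy}.

\section{Regret Analysis: Proofs of Theorems}\label{sec:analysis}

We use one form of the Chernoff bound. Let $V$ be a sum of indicators whose conditional probabilities given the past sum to at most $\nu$. Then $\mathbb Ee^V\le e^{(e-1)\nu}$, so
\begin{equation}\label{eq:chernoff}
\mathbb P(V\ge2\nu+y)\le e^{-y}.
\end{equation}

\subsection{Problem B: Upper Bound}\label{sec:upper}

We first fix a good event $\mathcal G$ for the noise. It requires two things of every player. First, the noise in each average of $n$ differences that enters a strength is at most $\theta/\sqrt n$ in absolute value. Second, for each slot, the average noise over the $u$ values assigned to it is at most $\theta/\sqrt u$ in absolute value. The environment is fixed in advance, so each of these averages is taken over a deterministic set of rounds. There are $O(\lambda T^3)$ of them, so $\mathbb P(\mathcal G)\ge1-1/T$ when $C_0$ is large enough. We work on $\mathcal G$.

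Put $\tau=\eps^{-2M/(M+1)}$. Then
\begin{equation}\label{eq:tau}
\tau\ge1/\eps\qquad\text{and}\qquad\tau(\eps^2\tau)^M=1 .
\end{equation}
Fix a piece in which all players are awake. Let $t_0$ be its first round and $\mu$ its table. We show that, outside an event of probability $2T^{-2}$, the sum of the gaps of the arms played in this piece is
\begin{equation}\label{eq:goal}
\tO\big(\tau+\eps\cdot\text{length of the piece}\big).
\end{equation}
We assume nothing about the states of the players at $t_0$. All times below lie in the piece.

Let $g_j$ be the largest value of $|\mu(a)-\mu(a')|$ over joint arms that differ only in coordinate $j$, and let $g=\max_jg_j$. Any two means differ by at most $Mg$, so each round costs at most $Mg$. If $g<\Lambda\eps$, this proves \eqref{eq:goal}. From now on we assume $g\ge\Lambda\eps$.

Differences between counters are constant during the piece. A window is \emph{fresh} if it lies inside the piece, and \emph{stale} if it began earlier. Write $\bar Y$ for a strength computed from the means $\mu(a(t))$ instead of the rewards. On a fresh window, $|Y-\bar Y|\le\theta/\sqrt n$. The next lemma, proved in Appendix \ref{sec:appendix}, shows that no combination of the players' decisions can forge a broadcast.

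\begin{lemma}\label{lem:channel}
Let $\omega=(j,x,m,n)$ be a fresh window, and let $v>\lambda$.
\begin{enumerate}
\item[(a)] $\bar Y(\omega)\le g_j$ and $\bar Y(\omega,v,b)\le g_j$.
\item[(b)] If the guess $x$ is wrong, then $\bar Y(\omega)=0$. If the word bit of $j$ at position $v$ differs from $b$ throughout $\omega$, then $\bar Y(\omega,v,b)=0$.
\item[(c)] Suppose that $x$ is right and all players broadcast throughout $\omega$. Then $\bar Y(\omega)=g_j$. If also the word bit of $j$ at position $v$ equals $b$ throughout $\omega$, then $\bar Y(\omega,v,b)=g_j$.
\end{enumerate}
\end{lemma}

By part (b), every fresh detection has the right guess. Hence, once a player has a fresh detection with sender $j$, its $x_j$ is right for the rest of the piece.

Let $\ell^*$ be the largest power of $4$ that is at most $\Gamma/g^2$, and put
\[
n^*=\lceil(400\theta/g)^2\rceil,\qquad P^*=P_{\ell^*},\qquad L=\frac{\Lambda}{\eps g},\qquad U=\frac{100\lambda\Gamma\tau}{g},\qquad t_1=t_0+\lceil4U\rceil .
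\]
The definitions and $g\ge\Lambda\eps$ give
\begin{equation}\label{eq:scales}
\frac{4\theta}{\sqrt{n^*}}\le\frac g{100},\qquad (Qn^*+1)W\le\frac{\ell^*}{M+1},\qquad W\le\ell^*\le P^*\le\frac L{10\lambda},\qquad 100L\le U .
\end{equation}
A \emph{meeting} is a run of at least $(Qn^*+1)W$ consecutive rounds in which all players broadcast. For every listener and every sender, a meeting contains a window with $n=n^*$ and the right guess.

The second term of \eqref{eq:score} is at least $g$ for ages up to $L$, and at most $g/100$ for ages of at least $100L$. The first term is at most $\bar Y$ on a fresh window. So from time $t_0+100L$ on, Lemma \ref{lem:channel}(a) gives, for every player,
\begin{equation}\label{eq:above}
\hat g_j,\ \hat f_{j,v,b}\le\max\{g_j,\,g/100\},\qquad \hat g\le g,\qquad\text{and $\ell^*$ is open.}
\end{equation}

\begin{lemma}[Recovery]\label{lem:recovery}
Outside an event of probability $T^{-2}$, at every time $t\ge t_1$ the last $L$ rounds contain a meeting.
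\end{lemma}

\begin{proof}
Assume that the piece reaches $t_1$. Put $q=\min\{1,\eps^2U/\Lambda\}$, so that $q\ge\min\{1,\eps^2\tau/g\}$. By \eqref{eq:tau} and $\eps\le g\le1$,
\begin{equation}\label{eq:birthday}
Uq^M\ge100\lambda\Gamma\min\{\tau/g,\ g^{-M-1}\}\ge100\lambda\Gamma/g^2\ge100\lambda\ell^*.
\end{equation}
Cut $[t_0+2U,t_0+3U)$ into intervals of length $\ell^*$ and keep every second one. At least $U/(3\ell^*)$ are kept. In a kept interval, each player's index $\lfloor c_i/\ell^*\rfloor$ changes at most once. The interval therefore has a subinterval of length at least $\ell^*/(M+1)$ on which all $M$ indices are constant. Call this subinterval \emph{lucky} if the $M$ corresponding variables $\xi_{\ell^*,\cdot}$ are all at most $q$. The subintervals are deterministic and use disjoint sets of variables. By \eqref{eq:birthday}, the probability that none is lucky is at most $\exp(-Uq^M/(3\ell^*))\le T^{-2}$. Assume that one is lucky.

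We claim that by time $t_0+3U$ some player has a fresh window with $Y(\omega)>3\theta/\sqrt n$. Suppose not. Then no clock strength of a fresh window has a positive score. During $[t_0+U,t_0+3U)$ every stale window has age at least $U$, so every player has $\hat g\le\max\{\eps,\Lambda/(\eps U)\}$, that is, $\eps/\hat g\ge q$. By (R1), \eqref{eq:scales} and \eqref{eq:above}, the lucky subinterval is a meeting. For a sender with $g_j=g$, Lemma \ref{lem:channel}(c) then gives $Y(\omega)\ge g-\theta/\sqrt{n^*}>3\theta/\sqrt{n^*}$, a contradiction.

Let $j$ be the sender of the window given by the claim. After shifting the guess, the same rounds and blocks form a window for every other listener, with the same value $\bar Y>2\theta/\sqrt n$. This window is therefore a detection for all players. So every player's $x_j$ is right from time $t_0+3U$ on, and its $x_{j,\ell^*}$ is right at most $P^*$ rounds later. From then on, (R2) makes every player broadcast in each block that starts while $c_j\bmod P^*<\ell^*$. In each later period of $c_j$, the rounds with $c_j\bmod P^*\in[W,\ell^*)$ thus form a meeting. The lemma follows from \eqref{eq:scales}.
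\end{proof}

\begin{lemma}[Agreement]\label{lem:agree}
From time $t_1$ on, the following statements hold.
\begin{enumerate}
\item[(a)] Every player has $0.99g\le\hat g\le g$, and each flag changes at most once.
\item[(b)] Some flag equals $1$. Let $J$ be the least player with flag $1$. If no flag has changed in the last $100L$ rounds, then every player takes $J$ as leader and has the right $x_J$. If in addition the plan of $J$ has not changed in those rounds, then every player reads it correctly.
\end{enumerate}
\end{lemma}

\begin{proof}
The meeting given by Lemma \ref{lem:recovery} contains, for each sender $j$, a window whose clock strength has score at least $g_j-g/100$. Together with \eqref{eq:above}, this gives $|\hat g_j-g_j|\le g/100$ and $0.99g\le\hat g\le g$. The condition for setting the flag of $i$ to $1$ then implies $g_i\ge0.78g$, and the condition for setting it to $0$ implies $g_i\le0.51g$. Only one of the two can ever hold, which proves (a).

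A player with $g_i=g$ has flag $1$. Any player with flag $1$ has $\hat g_i>0.5\hat g$, and hence $g_i\ge0.48g$. Suppose that the word bit of $j$ at position $v$ has equaled $b$ for the last $100L$ rounds. The recent meeting and Lemma \ref{lem:channel}(c) give
\[
\hat f_{j,v,b}\ge g_j-g/100 .
\]
Lemma \ref{lem:channel}(b) applies to windows of age at most $100L$, and older windows score at most $g/100$, so
\[
\hat f_{j,v,1-b}\le g/100 .
\]
Thus the test $\hat f_{j,\lambda+1,1}\ge\hat g/4$ selects exactly the players with flag $1$, and every unchanged bit of $J$ is read correctly. Finally, $g_J\ge0.48g$, so the meeting contains a detection with sender $J$ for every listener.
\end{proof}

Given a player $J$, call a round \emph{irregular} if some player is broadcasting in it, or if a slot on the counter of $J$ began or ended within the last $W$ rounds.

\begin{lemma}[Overhead]\label{lem:overhead}
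There is a number $\Psi=\tO(1)$, depending only on $T$ and $K_1,\dots,K_M$, with the following property, whatever the value of $\Phi\ge1$. Outside an event of probability $T^{-2}$, for every $J$, any $n$ consecutive rounds after $t_1+W$ contain at most $\Psi(\eps n+\sqrt n)/(Mg)$ irregular rounds.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:agree}(a), the threshold in (R1) is at most $2\eps/g$, and every open length satisfies $\ell\le2\Gamma/g^2$. There are $O(\lambda)$ such lengths. Each has $W\le\ell\le P_\ell$, and these three numbers are powers of two.

For a fixed player and a fixed pair $(j,\ell)$, rule (R2) accounts for at most $\ell$ rounds between consecutive multiples of $P_\ell$. It therefore accounts for at most $(n/P_\ell+2)\ell=\eps n\sqrt\ell+2\ell$ of the $n$ rounds.

For (R1), apply \eqref{eq:chernoff} and a union bound over players, lengths and runs. Outside an event of probability $T^{-2}$, every run of $u$ consecutive variables $\xi_{\ell,\cdot}$ contains at most $4u\eps/g+O(\lambda)$ values that are at most $2\eps/g$. Here $u\le n/\ell+2$, so (R1) accounts for $O(\eps n/g+\lambda\ell)$ rounds for each player and length.

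Finally, the relevant slot endpoints number at most $\sum_k(K+1)((n+W)/F_k+2)$, and $F_k\ge2^k/\eps$. They account for $\tO(\eps n+1)$ rounds.

The number of irregular rounds is thus $\tO(\eps n/g+1/g^2)$, and it is also at most $n$. Multiply by $g$ and use $\min\{gn,1/g\}\le\sqrt n$.
\end{proof}

We can now fix
\begin{equation}\label{eq:Phi}
\Phi=\big\lceil4K^2+8\theta+16\Psi\big\rceil^2 .
\end{equation}
The next lemma is proved in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:slots}
Every level-$k$ slot lies inside its frame, and at least $n_k/2$ values are assigned to it. Also $\eps n_k\le\sqrt{n_k}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The rounds before $t_1$ cost at most $Mg\lceil4U\rceil=\tO(\tau)$. By Lemma \ref{lem:agree}(a), the rest of the piece splits into at most $M+1$ intervals in which no flag changes. Fix one of them, and let $J$ be its least player with flag $1$. Its first $101L$ rounds cost $\tO(1/\eps)$, since $gL=\Lambda/\eps$. Let $I$ be the remainder. All plans, frames and reviews below are those of $J$.

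\emph{Step 1: reviews are accurate.} By Lemma \ref{lem:agree}(a), the waiting time $101\Lambda/(\eps\hat g)$ lies between $101L$ and $103L$. Consider a round of $I$ at which the plan has been unchanged for $101L$ rounds. Every player's current block began less than $W\le L$ rounds earlier, so Lemma \ref{lem:agree}(b) applied at its start. Unless the round is irregular, the joint arm is therefore the one prescribed by the plan.

Call a review \emph{valid} if both the review and its frame lie in $I$. The previous paragraph applies to every round of such a frame. By $\mathcal G$ and Lemmas \ref{lem:overhead} and \ref{lem:slots}, each average used in a valid level-$k$ review differs from the mean of its arm by at most
\[
\frac{2\theta}{\sqrt{n_k}}+\frac{\Psi(\eps n_k+\sqrt{n_k})}{n_k/2}\le\frac{2\theta+4\Psi}{\sqrt\Phi\,2^k}\le\frac{d_k}4 .
\]
Hence $|\hat\gamma_a-\gamma_a|\le d_k/2$, where $\gamma_a=\mu(a^\circ)-\mu(a)$.

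\emph{Step 2: the plan changes $O(\lambda^2)$ times in $I$.} At each level, at most one review in $I$ is invalid. Consider a stretch with no invalid review. Each use of (P1) strictly increases $\mu(a^\circ)$, so (P1) is used fewer than $K$ times. Now fix the default arm and an arm $a$. If (P2) sets $k_a=k$, then $\gamma_a\ge3.5d_k$, and (P3) cannot apply to $a$ at level $k$. So $k_a$ never increases after it has decreased, and it changes at most $2\bar k$ times. The stretch thus has $O(\lambda)$ changes, and there are $O(\lambda)$ stretches.

\emph{Step 3: a plan that does not change is good.} Consider $n$ consecutive rounds of $I$, starting at $t_2$, during which the plan is constant. Put $u_k=t_2+\lceil103L\rceil+2F_k$. If these rounds reach $u_k$, then by that time every level up to $k$ has had a valid review in which no change was available.

Let $a\ne a^\circ$. If $k_a\ge k$, then (P1) failed at level $k$, so $\gamma_a\ge-1.5d_k$. If $k_a<k$, then (P3) failed at level $k_a$, so $\gamma_a>0$. The default arm therefore has gap at most $1.5d_k$.

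Next suppose that the plan prescribes $a\ne a^\circ$ in a slot of level $k'$, so that $k_a\ge k'$. If $k'\ge1$, then (P2) failed at level $\min\{k,k'-1\}$, and so $\gamma_a\le4.5d_k+9d_{k'}$. This bound is trivial for $k'=0$. From $u_k$ on, the gap of the prescribed arm is thus at most $6d_k$, plus $9d_{k'}$ if the round is assigned to a slot of level $k'$.

We now add up the costs of the $n$ rounds.
\begin{itemize}
\item The rounds before $u_0$ cost at most $Mg\lceil103L\rceil+2F_0=\tO(1/\eps)$.
\item On $[u_k,u_{k+1})$, the terms $6d_k$ sum to at most $12d_kF_k=12\Phi/\eps$. After $u_{\bar k}$, they are at most $12\eps\sqrt\Phi$ per round.
\item For each $k'$, the terms $9d_{k'}$ sum to at most $9d_{k'}Kn_{k'}(n/F_{k'}+2)\le9K(\eps n+2\sqrt\Phi/\eps)$.
\item Irregular rounds cost at most $\Psi(\eps n+\sqrt n)\le\Psi(2\eps n+1/\eps)$.
\end{itemize}
The total is $\tO(\eps n+1/\eps)$. Together with Step 2 and $1/\eps\le\tau$, this proves \eqref{eq:goal}.

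Finally, we sum \eqref{eq:goal} over the pieces. There are at most $T$ of them, so the exceptional events have total probability at most $3/T$ and contribute at most $3$ to $R_T$.
\end{proof}

\subsection{Problem B: Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $E=\lfloor S/(M+4)\rfloor$ and $H=\lfloor T/E\rfloor\ge6$. After decreasing $\sigma$ if necessary, we may assume $\sigma\le\lfloor H^{2M/(3M+1)}\rfloor$. Put
\[
\kappa=\sigma^{\frac{M-1}{4M}}\sqrt H,\qquad h=\lfloor\kappa\rfloor,\qquad N=\tfrac14\sigma^{1-1/M},\qquad D=\frac1{4\sqrt{MN}} .
\]
Then $\sigma\le h\le H^{2/3}$, $2h\le H$ and $D\le1/2$. Write $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$. We use three tables.
\begin{itemize}
\item The \emph{base} table equals $1/2$ at $\mathbf 1$ and $1/2-D$ elsewhere.
\item The \emph{flat} table equals $1/2$ everywhere.
\item The \emph{peak} table equals $1$ at $\mathbf 2$ and $1/2$ elsewhere.
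\end{itemize}

We build the environment in $E$ epochs of length $H$, one at a time. The regret in an epoch does not depend on later epochs. It therefore suffices to show the following: however the earlier epochs were chosen, the next one can be given at most $M+4$ pieces and expected regret at least $\kappa/(256\sqrt M)$. Leftover rounds extend the last piece. The theorem then follows, because $E$ is of order $S$ and $H$ is of order $T/S$.

Let $\mathbb P_0$ be the law of the play when the next epoch has the base table and no stalls. The epoch contains at least $H/(4h)$ disjoint intervals of length $2h$. For such an interval, let $V$ be the number of its rounds with $a(t)\ne\mathbf 1$.

\emph{Case 1: $\mathbb E_0V>N/8$ for every interval.} We keep the base table. The expected regret in the epoch is at least
\[
D\cdot\frac N8\cdot\frac H{4h}=\frac{\sigma^{\frac{M-1}{2M}}H}{256\sqrt M\,h}\ge\frac{\kappa}{256\sqrt M}.
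\]

\emph{Case 2: $\mathbb E_0V\le N/8$ for some interval.} Number the rounds of this interval $0,\dots,2h-1$. Let $\mathbb P_1$ be the law when the table is flat on this interval and nothing else is changed. Apply the chain rule to the seeds and the observations of all players up to the end of the interval. It gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\tfrac12MD^2\,\mathbb E_0V\le\tfrac1{256}.
\]
By the inequalities of Markov and Pinsker, $\mathbb P_1(V\le N)\ge3/4$. Under $\mathbb P_1$, let $Z_i\subseteq\{0,\dots,2h-1\}$ be the set of rounds in which player $i$ does not pull arm $1$. Then $|Z_i|\le V$.

Now draw $\delta_1,\dots,\delta_M$ uniformly from $\{0,\dots,\sigma-1\}$, independently of each other and of everything else. Stall player $i$ in the first $\delta_i$ rounds of the interval. Use the flat table in the first half of the interval, the peak table in the second half, and the base table in the rest of the epoch. This epoch has at most $M+4$ pieces.

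Couple this play with $\mathbb P_1$. Use the same seeds and the same history before the interval. For each $i$ and $u$, give the $u$th observation of player $i$ in the interval the same noise in both plays. This is a valid coupling because the noise is independent across players and rounds. Until $\mathbf 2$ is first played in the second half, every observation in the interval has mean $1/2$. Up to and including that round, player $i$ therefore chooses the same sequence of arms as under $\mathbb P_1$, delayed by $\delta_i$. Hence $\mathbf 2$ is played in the second half only if some $u$ satisfies $u-\delta_i\in Z_i$ for all $i$.

The sets $Z_i$ are independent of the delays. Given sets of size at most $N$, the probability that such a $u$ exists is at most
\[
\sum_u\prod_{i=1}^M\mathbb P(u-\delta_i\in Z_i)\le\Big(\frac N\sigma\Big)^{M-1}\sum_u\mathbb P(u-\delta_1\in Z_1)\le\frac{N^M}{\sigma^{M-1}}=4^{-M}.
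\]
So with probability at least $\frac34\cdot\frac{15}{16}>\frac12$, the team loses $1/2$ in each of the $h$ rounds of the second half. All players are awake in these rounds. Some fixed choice of the delays therefore gives expected regret at least $h/4\ge\kappa/8$.
\end{proof}

The coupling needs all three restrictions. With a common reward, the noise sequences of different players cannot be shifted separately. With visible actions or a clock, the delays show up in the observations.

\subsection{Problems A and B$'$, and Problem B with a Clock}\label{sec:easy}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
For the upper bounds, repeat Section \ref{sec:upper} with $\tau=1/\eps$. That section never uses independence of the noise across players. The broadcasting rules and the identity in \eqref{eq:tau} enter only through Lemmas \ref{lem:recovery} and \ref{lem:overhead}, so it suffices to check these two lemmas. Recall that $\ell^*$ is open for every player from time $t_0+100L$ on.

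\emph{Problem A.} The fractional part of a unit-variance Gaussian has density between $1/2$ and $2$, whatever the mean. Given the past, each round is thus an $\ell$-tick with probability between $1/(2P_\ell)$ and $2/P_\ell$. All players see the same ticks. Outside an event of probability $Te^{-4\lambda}\le T^{-2}$, every $8\lambda P^*$ consecutive rounds contain an $\ell^*$-tick. A tick at $t\ge t_0+100L$ makes $[t+W,t+\ell^*]$ a meeting. Since $L\ge10\lambda P^*$, Lemma \ref{lem:recovery} holds.

By \eqref{eq:chernoff} and a union bound, outside an event of probability $T^{-2}$ any $n+2\ell$ consecutive rounds contain at most $4(n+2\ell)/P_\ell+O(\lambda)$ $\ell$-ticks. Each accounts for at most $\ell$ rounds of broadcasting per player. This gives $O(\eps n\sqrt\ell+\lambda\ell)$ rounds for each open length, as needed in Lemma \ref{lem:overhead}.

\emph{Problem B$'$.} Apply Lemma \ref{lem:channel} to the table $a\mapsto\mathbf 1\{a_1=1\}$, whose values are observed without noise. This table ignores the other players, so part (c) needs only player $1$ to broadcast. Every player's $x_1$ is therefore right from time $t_0+2QW/\eps\le t_0+U$ on. Rule (R2) then produces meetings as in the last paragraph of the proof of Lemma \ref{lem:recovery}. The additional broadcasts occupy at most $\eps n+2QW$ of any $n$ rounds, so Lemma \ref{lem:overhead} also holds.

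\emph{Problem B with a clock.} In each period that starts after $t_0+100L$, the rounds with $t\bmod P^*\in[W,\ell^*)$ form a meeting. The count for (R2) in Lemma \ref{lem:overhead} is unchanged.

Taking $\eps=\sqrt{S/T}$ gives $R^*(S,T)=\tO(\sqrt{ST})$ in all three settings.

The lower bound is the usual two-point argument, and it needs no stalls. Use $S$ epochs of length $H=\lfloor T/S\rfloor$, and put $\delta=1/(2\sqrt{MH})$. For the next epoch, consider the two tables $\mu^\pm(a)=\frac12\pm\delta\,\mathbf 1\{a_1=1\}$. The divergence between the two laws of all observations is at most $2MH\delta^2=1/2$, so their total variation distance is at most $1/2$. In every round of the epoch we then have $\mathbb P^+(a_1(t)\ne1)+\mathbb P^-(a_1(t)=1)\ge1/2$. One of the two tables thus gives expected regret at least $\delta H/4$. Summing over the epochs gives $\Omega(\sqrt{ST})$.
\end{proof}

\section{Conclusions}

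We have determined, up to logarithmic factors, how the minimax regret of the three problems of \cite{CJJ} depends on the horizon and on the number of changes and stalls. A team that shares its rewards, its actions or a clock learns at the rate of a single learner. A team that shares none of them pays $\eps^{-2M/(M+1)}$, rather than $1/\eps$, to recover from a disturbance when its regret in quiet periods is $\eps$ per round. In this sense Problem B is strictly harder than the other two.

Several questions remain. We tune $\eps$ using $S$, and we do not know whether the same rates can be reached without this knowledge, as they can for one learner \cite{AGO}. Our constants and logarithmic factors are large, and we have not determined the best dependence on $K$. We also do not know whether Theorem \ref{thm:lower} is tight when stalls have a prescribed intermediate length.

\appendix
\section{Appendix}\label{sec:appendix}

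\begin{proof}[Proof of Lemma \ref{lem:channel}]
The marks form a Golomb ruler. Indeed, for $u>u'$ the difference
\[
s_u-s_{u'}=2N_0(u-u')(u+u')+(u-u')
\]
determines $u-u'$ by reduction modulo $2N_0$, and then determines $u+u'$. All marks lie in $[0,W/2)$. Consequently, for $y\not\equiv0\pmod W$, there is at most one mark $s$ such that $s+y$ is congruent to a mark modulo $W$.

Whether it works or broadcasts, a player can change its arm only at position $s_0=0$ of a block, or at an endpoint of the interval of one of its own keys in use. For each player $i$, let $y_i$ be its true counter minus the guessed counter of the sender $j$. This number is constant on $\omega$.

Fix any position $v\in[\lambda+w]$. Say that player $i$ \emph{spoils} copy $r$ if $y_i\not\equiv0\pmod W$ and $s+y_i$ is congruent to a mark, where $s$ is the onset of $(j,v,0,r)$ or of $(j,v,1,r)$. Each player spoils at most one copy. There are $M+1$ copies, so some copy $r$ is unspoiled. Consider the guessed onsets of this copy. A player with $y_i\not\equiv0\pmod W$ does not change its arm at them. Neither does a player $i\ne j$ with $y_i\equiv0\pmod W$, because different keys have different, nonzero marks. So only $j$ can change its arm there, and it can do so only if $y_j\equiv0\pmod W$ and the tested key is in use.

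This proves (a). It also proves (b) for word bits, and for clock strengths with $y_j\not\equiv0\pmod W$. In the remaining case of (b), $y_j=eW$ for an integer $e\ne0$. Let $v\le\lambda$ be the position of the lowest nonzero binary digit of $|e|$. For every guessed block number $m'$, the true number $m'+e$ differs from $m'$ in digit $v$. The tested key is therefore never in use, and $\bar Y(\omega,v,*)=0$.

For (c), choose $a$ and $a'$ that differ only in coordinate $j$ and satisfy $|\mu(a')-\mu(a)|=g_j$. Block $m'$ of $j$ is contained in blocks $m'+e_i$ and $m'+e_i+1$ of player $i$, where $e_i=\lfloor y_i/W\rfloor$. By the Chinese remainder theorem, there is a residue $z$ modulo $Q$ such that, for all $m'\equiv z$, the pair of $j$ in block $m'$ is $(a_j,a'_j)$ and the pair of each $i\ne j$ is $(a_i,a_i)$ in both of those blocks. In such a block the other players hold their coordinates of $a$. The sender moves from $a_j$ to $a'_j$ at the onset of every key in use. For this $z$ and every copy $r$, each noiseless term of \eqref{eq:strength} therefore equals $\mu(a')-\mu(a)$. The strengths in (c) are thus at least $g_j$, and (a) gives equality.
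\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slots}]
Since $k\le\bar k$, we have $\eps\sqrt{n_k}=\eps\sqrt\Phi\,2^k\le1$ and $\eps2^k\le1/\sqrt\Phi\le1/(4K^2)$. The first inequality gives $\eps n_k\le\sqrt{n_k}$. The second gives $2Kn_k\le F_k$, so the slots lie inside the frame.

Measure positions from the start of a level-$k$ frame, and let $k'<k$. A level-$k'$ frame starts at position $0$. Its slots end by position $2Kn_{k'}\le Kn_k$, before any level-$k$ slot begins. At most $2Kn_k/F_{k'}$ further level-$k'$ frames start before position $2Kn_k$, and each has $Kn_{k'}$ values in slots. The number of values that the level-$k$ slots lose to lower levels is therefore at most
\[
2K^2n_k\sum_{k'<k}\frac{n_{k'}}{F_{k'}}=2K^2n_k\sum_{k'<k}\eps2^{k'}\le2K^2n_k\,\eps2^k\le\frac{n_k}2 .\qedhere
\]
\end{proof}

\end{document}
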